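# A Degree Threshold for Polynomial Decision Rules in Box-Constrained Concave Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khademi and Marandi write a concave quadratic optimization (QO) problem as a linear adjustable robust optimization (ARO) problem and bound it with static and affine decision rules. We study how much polynomial rules of degree $d$ can add when a concave quadratic form is minimized over $[-1,1]^n$ and the robust counterpart is solved exactly. Quadratic rules always give a bound within a factor $\sqrt{\pi/2}$ of the optimal value. We construct instances on which no rule of degree $o(\sqrt n)$ does asymptotically better. This threshold is sharp: for $d\ge2$, the worst-case ratio tends to $\sqrt{\pi/2}$ if and only if $d/\sqrt n\to0$, and it tends to $1$ if and only if $d/\sqrt n\to\infty$. Moreover, for an absolute constant $c>0$ and $\sqrt n\le d\le cn$, the worst-case relative error lies between $cn^2/d^4$ and $5n/d^2$.

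**Key words:** Quadratic Optimization, Adjustable Robust Optimization, Polynomial Decision Rule, Degree Lower Bound

## 1. Introduction

Many hard problems, including maximum cut, can be written as the minimization of a concave quadratic form over a box. We consider the problem

$$\min_{x\in\mathcal X}\;x^\top Qx,\qquad \mathcal X=[-1,1]^n,\quad -Q\succeq0. \tag{QO}$$

Two relaxations of (QO) are standard. The reformulation-linearization technique (RLT) can be off by a factor of order $\sqrt n$; see Boland et al. (2017) for the bilinear analogue. The semi-definite relaxation is within a factor $\pi/2$ (Nesterov 1998). That factor is tight (Alon and Naor 2006), and achieving a smaller constant is NP-hard (Briët et al. 2017).

Another route uses adjustable robust optimization (Ben-Tal et al. 2004). Khademi and Marandi (2025) duplicate the variable of a QO problem and dualize one copy. For concave objectives, this gives an equivalent linear ARO problem. They prove that affine decision rules recover an RLT bound, in line with Ardestani-Jaafari and Delage (2021) and Zhen et al. (2022). The reformulation is exact, so richer rules must eventually close the gap. The question is how rich they have to be.

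Polynomial rules are the natural next class (Bertsimas et al. 2011, Gorissen and den Hertog 2013, Xu and Hanasusanto 2018), and degree $n$ is exact on a box (Zhen et al. 2018). Limitations are known for simpler classes. Bertsimas and Goyal (2012) give bad instances for affine rules, El Housni and Goyal (2018) do so for piecewise static rules, and Leclère (2026) characterizes when affine rules are universally exact. We are not aware of a worst-case analysis of the ARO reformulation of (QO) for degrees strictly between $1$ and $n$. Complexity theory does not supply one, because the exact robust counterpart of a polynomial rule is itself a hard problem.

Let $\rho(n,d)$ be the worst-case ratio between the bound of the best degree-$d$ rule and the optimal value of (QO). Our contribution has three parts.

First, we prove that $\rho(n,d)\le\min\{\sqrt{\pi/2},\,1+5n/d^2\}$ for $d\ge2$.

Second, and this is the main result, we prove that $\rho(n,d)\ge\sqrt{\pi/2}-o(1)$ whenever $d=o(\sqrt n)$. Passing from degree one to degree two thus lowers the ratio from order $\sqrt n$ to about $1.253$, after which the hierarchy stalls until degree of order $\sqrt n$. The result is unconditional, and it also limits every conservative approximation of these robust counterparts.

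Third, we show that $\sqrt n$ is the threshold in both directions. For an absolute constant $c>0$, we have $\rho(n,d)\le\sqrt{\pi/2}-cd^2/n$ when $4\le d\le\sqrt n$, and $\rho(n,d)\ge1+cn^2/d^4$ when $\sqrt n\le d\le cn$. We do not determine the exact order of $\rho(n,d)-1$ in the latter range.

Some ingredients are borrowed. The constant $\sqrt{\pi/2}$ in our guarantee comes from Nesterov's theorem, a form of the little Grothendieck inequality. Our main instance modifies the random Gram matrix that shows this theorem to be tight (Alon and Naor 2006). Proving degree bounds by reduction to one variable goes back to work on Boolean functions (Paturi 1992, Nisan and Szegedy 1994). The new step is to find a single distribution of scenarios under which every component of a low-degree rule behaves like a parabola in its own direction.

Section 2 defines the bounds, and Section 3 proves the guarantees. Section 4 constructs the two families of hard instances, and Section 5 concludes.

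### 1.1. Notation

We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. A standard normal variable is denoted by $g$ and its law by $\gamma$. We set $\beta:=\mathbb E|g|=\sqrt{2/\pi}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *trigonometric sum of type $\sigma$* is a finite real linear combination of the functions $\cos(\omega s)$ and $\sin(\omega s)$ with $|\omega|\le\sigma$. Types add under multiplication. We denote by $\nu$ the probability measure on $\mathbb R$ with density $\frac54(1+|s|)^{-7/2}$. It is symmetric, and its variance is $8/3<3$.

## 2. Polynomial Decision Rules for the ARO Reformulation

By Corollary 1 and Table 6 of Khademi and Marandi (2025), problem (QO) has the same optimal value as

$$\max_{\tau}\Big\{\tau\;\Big|\;\forall x\in\mathcal X,\ \exists\,w_x^+,w_x^-\ge0:\ -e^\top(w_x^++w_x^-)\ge\tau,\ \ w_x^+-w_x^-=Qx\Big\}. \tag{ARO-QO}$$

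Put $G:=-Q$ and $p(x):=w_x^++w_x^-$. Then $w_x^\pm=\frac12(p(x)\pm Qx)$, so the sign constraints become

$$p_i(x)\ge|(Gx)_i|,\qquad x\in\mathcal X,\quad i=1,\dots,n. \tag{1}$$

We call $p$ *feasible* if it satisfies (1), and we call $\max_{x\in\mathcal X}e^\top p(x)$ its *cost*. For $d\ge1$, let $v_d(G)$ be the infimum of the cost over feasible polynomial rules of degree at most $d$. Define

$$v(G):=\max_{x\in\mathcal X}x^\top Gx,\qquad \rho(n,d):=\sup_{0\ne G\succeq0}\frac{v_d(G)}{v(G)}.$$

So, $-v(G)$ is the optimal value of (QO), and $-v_d(G)$ is the best bound from rules of degree $d$. Since $2y^\top Gx\le x^\top Gx+y^\top Gy$, we also have

$$\max_{x\in\mathcal X}\sum_i|(Gx)_i|=v(G). \tag{2}$$

**LEMMA 1.** *Let $p$ be feasible, and suppose that each $p_i$ is a sum of functions of at most $d$ coordinates. Then there is a feasible multilinear rule of degree at most $d$ whose cost is no larger.*

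*Proof.* For $x\in\mathcal X$, let $y\in\{-1,1\}^n$ have independent entries and mean $x$. Set $\tilde p(x):=\mathbb E\,p(y)$. This rule is multilinear of degree at most $d$, and its cost is at most that of $p$. It is feasible because $\tilde p_i(x)\ge\mathbb E|(Gy)_i|\ge|(Gx)_i|$. □

Hence our lower bounds also cover non-polynomial rules of this form. Lemma 1 and (2) recover the known identity $v_n=v$. The ratio $\rho(n,d)$ is non-increasing in $d$. It is non-decreasing in $n$, since $G$ can be padded with zeros.

**REMARK 1.** A feasible affine rule satisfies $p_i(0)=\frac12(p_i(x)+p_i(-x))\ge|(Gx)_i|$ for all $x\in\mathcal X$. So, $v_1(G)=\sum_{i,j}|G_{ij}|$, which is the RLT value. For a symmetric Hadamard matrix $H$, the instance $G=I+H/\sqrt n$ gives $\rho(n,1)=\Omega(\sqrt n)$. □

**REMARK 2.** Problem (ARO-QO) is the linear reformulation that Khademi and Marandi use for concave objectives, with $Q^+=0$ in their decomposition $Q=Q^++Q^-$. Our results concern this choice. They make no claim about the non-linear reformulations with $Q^+\ne0$. □

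## 3. Guarantees for Polynomial Decision Rules

We use two published results.

* **Nesterov (1998), in dual form.** For every $G\succeq0$, there is a diagonal matrix $D\succeq G$ with $\operatorname{tr}D\le\frac\pi2v(G)$.
* **Jackson's theorem** (Cheney 1966, Chapter 4). If $h'$ is $\Lambda$-Lipschitz on $[-R,R]$ and $d\ge2$, then some polynomial of degree at most $d$ is within $\pi^2\Lambda R^2/(4d^2)$ of $h$ on $[-R,R]$.

**THEOREM 1.** *For all $n\ge1$ and $d\ge2$, we have $\rho(n,d)\le\min\{\sqrt{\pi/2},\ 1+5n/d^2\}$.*

*Proof.* After deleting zero rows and columns, we may assume that $G_{ii}>0$ for all $i$. Write $v=v(G)$ and $t=Gx$, where $x\in\mathcal X$.

Take $D$ from Nesterov's theorem and put $a_i:=\beta D_{ii}$. From $D\succeq G$, we get $GD^{-1}G\preceq G$. Therefore,

$$\sum_ia_i\le\frac v\beta,\qquad\sum_i\frac{t_i^2}{a_i}\le\frac v\beta. \tag{3}$$

The quadratic rule $q_i(x):=\frac12(a_i+t_i^2/a_i)$ is feasible, and by (3) its cost is at most $v/\beta=\sqrt{\pi/2}\,v$.

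For the second bound, consider the Huber functions

$$h_i(u):=\max_{|m|\le1}\Big\{mu+\tfrac12G_{ii}(1-m^2)\Big\}.$$

We have $h_i(u)\ge|u|$, and $h_i'$ is $(1/G_{ii})$-Lipschitz. Given $m\in\mathcal X$, let $y$ be a vector of independent signs with mean $m$. Then

$$m^\top Gx+\tfrac12\sum_iG_{ii}(1-m_i^2)\le\tfrac12x^\top Gx+\tfrac12\Big(m^\top Gm+\sum_iG_{ii}(1-m_i^2)\Big)=\tfrac12x^\top Gx+\tfrac12\mathbb E\,y^\top Gy\le v.$$

Maximizing over $m$ gives $\sum_ih_i(t_i)\le v$.

By the Cauchy–Schwarz inequality, $t_i^2\le G_{ii}v$. Apply Jackson's theorem with $\Lambda R^2=v$, and shift the approximant up by its error bound. This gives a polynomial $P_i$ of degree at most $d$ with $h_i\le P_i\le h_i+5v/d^2$ on the range of $t_i$. The rule $p_i(x):=P_i(t_i)$ is feasible and costs at most $(1+5n/d^2)v$. □

The next proposition shows that the ratio drops below $\sqrt{\pi/2}$ by a constant once $d$ is a fixed positive multiple of $\sqrt n$. Its proof is in Appendix A.

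**PROPOSITION 1.** *There is an absolute constant $c>0$ such that $\rho(n,d)\le\sqrt{\pi/2}-cd^2/n$ whenever $4\le d\le\sqrt n$.*

## 4. Limits of Polynomial Decision Rules

The cost of a rule is at least its expected value under any distribution on $\mathcal X$. In both constructions, the scenario depends on random parameters, and each relevant component of the rule oscillates slowly in one parameter. We first describe the consequence of slow oscillation.

### 4.1. Non-negative Trigonometric Sums

**LEMMA 2.** *There is an absolute constant $C_0$ with the following property. Let $W\ge0$ be a trigonometric sum of type $\sigma\in(0,1]$, and let $T$ be its second-order Taylor polynomial at zero. Then*

$$|W(s)-T(s)|\le C_0\sqrt\sigma\,(1+|s|)^7\int W\,d\nu,\qquad s\in\mathbb R.$$

*Proof.* Fix a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Checking each frequency shows that

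$$W(s)=\sigma\int W(u)\,\chi(\sigma(s-u))\,du.$$

We have $|\chi'''(y)|=O((1+|y|)^{-7/2})$ and $\sigma(1+|u|)\le(1+|s|)(1+\sigma|s-u|)$. Differentiating three times and using $W\ge0$, we obtain

$$|W'''(s)|\le O(\sigma^4)\int\frac{W(u)\,du}{(1+\sigma|s-u|)^{7/2}}\le O(\sqrt\sigma)\,(1+|s|)^{7/2}\int W\,d\nu.$$

Taylor's theorem completes the proof. □

The exponent $7/2$ serves two purposes. It is below $4$, which produces the factor $\sqrt\sigma$. It is above $3$, which gives $\nu$ a finite variance.

### 4.2. Degrees Below the Threshold

We need a Gram matrix whose off-diagonal entries are uniformly small. Independent random vectors would lose a factor $\sqrt{\log n}$ here, so we condition them.

We use the inequality of Khatri (1967) and Šidák (1967). If $\gamma_k$ is the standard Gaussian measure on $\mathbb R^k$, $\mathcal K$ is a closed symmetric convex set, and $\mathcal S=\{\xi:|z^\top\xi|\le r\}$ is a slab, then $\gamma_k(\mathcal K\cap\mathcal S)\ge\gamma_k(\mathcal K)\gamma_k(\mathcal S)$.

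**LEMMA 3.** *Let $0<\varepsilon<1/2$ and $L:=\lceil4\varepsilon^{-2}\ln(3/\varepsilon)\rceil$. There is $M=M(\varepsilon)$ such that, for all sufficiently large $k$ and $n=Lk$, there are unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^k$ whose Gram matrix $G$ satisfies*

$$|G_{ij}|\le M/\sqrt k\quad(i\ne j),\qquad v(G)\le(\beta^2+O(\varepsilon))\,nL.$$

*Proof.* Choose $M$ with $\mathbb P(|g|\le M/2)^L\ge\exp(-\varepsilon^2/8)$. For $j=1,\dots,n$, draw $\xi_j$ from $\gamma_k$ conditioned on

$$\mathcal K_j:=\{\xi:\ |\theta_i^\top\xi|\le M/2\ \text{ for all }i<j\},$$

and put $\theta_j:=\xi_j/\|\xi_j\|$.

The Khatri–Šidák inequality gives $\gamma_k(\mathcal K_j)\ge\exp(-\varepsilon^2k/8)$. The chi-square tail bound gives $\gamma_k\{\|\xi\|^2<(1-\varepsilon)k\}\le\exp(-\varepsilon^2k/4)$. So, with probability at least $1-n\exp(-\varepsilon^2k/8)$, we have $\|\xi_j\|^2\ge(1-\varepsilon)k$ for every $j$. On this event, $|G_{ij}|\le M/\sqrt k$ for $i\ne j$.

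Fix a unit vector $z$. By the same inequality, conditionally on the earlier draws, $|z^\top\xi_j|$ is stochastically dominated by $|g|$. Gaussian concentration gives $\mathbb E\exp(\varepsilon|g|)\le\exp(\varepsilon\beta+\varepsilon^2/2)$. Hence,

$$\mathbb P\Big(\sum_j|z^\top\xi_j|>(\beta+\varepsilon)n\Big)\le\exp(-\varepsilon^2n/2).$$

Take a union bound over an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^k$ points. With probability at least $1-\exp(-\varepsilon^2n/4)$, we get $\sum_j|z^\top\xi_j|\le(\beta+\varepsilon)n/(1-\varepsilon)$ for all unit vectors $z$.

For large $k$, both events occur together with positive probability. In that case,

$$v(G)=\max_{\|z\|=1}\Big(\sum_j|z^\top\theta_j|\Big)^2\le\frac{(\beta+\varepsilon)^2}{(1-\varepsilon)^3}\,nL.\qquad\square$$

We can now prove the main result. The idea is that a low-degree rule cannot distinguish a Gaussian parameter, whose mean absolute value is $\beta$, from a random sign with the same variance.

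**THEOREM 2.** *For every $\varepsilon>0$, there is $\delta>0$ such that*

$$\rho(n,d)\ge\sqrt{\pi/2}-\varepsilon\qquad\text{whenever }1\le d\le\delta\sqrt n.$$

*Proof.* It suffices to obtain $1/\beta-O(\varepsilon)$ for small $\varepsilon$. Take $L$, $M$, and $G$ from Lemma 3, with $n=Lk$ and $k$ so large that $M/\sqrt k\le\varepsilon$. Let $p$ be a feasible rule of degree at most $d$. By Lemma 1, we may assume that it is multilinear.

**Step 1: The scenarios.** Choose an odd trigonometric sum $\psi$, of some type $\omega=\omega(\varepsilon)$, such that

$$|\psi|\le1-\varepsilon,\qquad\alpha:=\mathbb E[g\psi(g)]\ge\beta-2\varepsilon.$$

For example, take $1-\varepsilon$ times a high-order Fejér mean of a square wave with a long period. Put $\eta:=\varepsilon^4/(3+3LM^2)$. Let $\xi\sim\gamma_k$ and $a_1,\dots,a_n$ be independent. Each $a_j$ is drawn from $\nu$ with probability $\eta$ and is zero otherwise. Define

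$$z:=\sqrt{1+\varepsilon}\;\xi+\sum_ja_j\theta_j,\qquad x_j:=\psi(\theta_j^\top z).$$

Then $x\in\mathcal X$. We fix $i$ and bound $\mathbb E\,p_i(x)$ from below.

**Step 2: Restriction to a line.** Write $z=z'+s\theta_i$ with $z'\perp\theta_i$, and let $\xi'$ be the projection of $\xi$ onto $\theta_i^\perp$. Set $\zeta:=\sum_{j\ne i}a_j\theta_j$ and $r_j:=\theta_j^\top\zeta$. For every $j$,

$$\mathbb E\,r_j^2\le3\eta\sum_lG_{jl}^2\le\varepsilon^4. \tag{4}$$

So, the event $\mathcal E:=\{|r_i|\le\varepsilon\}$ has probability at least $1-\varepsilon^2$.

Condition on $(\zeta,\xi')$, and suppose that $\mathcal E$ holds. This fixes $z'$ and $r_i$, while

$$s=\sqrt{1+\varepsilon}\;\theta_i^\top\xi+r_i+a_i.$$

Since $(u-r_i)^2/(1+\varepsilon)\le u^2+r_i^2/\varepsilon$ for all $u$, the normal law $N(r_i,1+\varepsilon)$ is at least $(1-\varepsilon)\gamma$ as a measure. Also, $\gamma*\nu\ge\gamma([-1,1])\,2^{-7/2}\nu\ge\nu/20$. Thus the conditional law of $s$ is at least

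$$(1-\varepsilon)^2\Big(\gamma+\frac\eta{20}\nu\Big). \tag{5}$$

Let $W_\pm(s)$ be the value of $p_i$ at the point whose $i$-th coordinate is $\pm1$ and whose other coordinates are $\psi(\theta_j^\top z'+G_{ij}s)$. Because $x_i=\psi(s)$ and $p_i$ is multilinear,

$$p_i(x)=\tfrac12(1+\psi(s))W_+(s)+\tfrac12(1-\psi(s))W_-(s). \tag{6}$$

Each $W_\pm$ is a non-negative trigonometric sum of type $\sigma:=d\omega M/\sqrt k$.

**Step 3: Replacing the Gaussian by a sign.** The probability measure $m_\pm:=(1\pm\psi)\gamma$ has mean $\pm\alpha$ and second moment one. Let $m'_\pm$ be the probability measure on $\{-1,1\}$ with mean $\pm\alpha$. These two measures give the same integral to every quadratic polynomial. Since $m_\pm\le2\gamma$, Lemma 2 yields, for $\sigma\le1$,

$$\int W_\pm\,dm'_\pm\le\int W_\pm\,dm_\pm+O(\sqrt\sigma)\int W_\pm\,d\nu. \tag{7}$$

Choose $\sigma_0=\sigma_0(\varepsilon)\in(0,1]$ so that the last coefficient is at most $\varepsilon\eta/20$ when $\sigma\le\sigma_0$. Assume that $\sigma\le\sigma_0$. Combining (5)–(7) with $1\pm\psi\ge\varepsilon$, we get, on $\mathcal E$,

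$$\mathbb E[p_i(x)\mid\zeta,\xi']\ge\frac{(1-\varepsilon)^2}2\Big(\int W_+\,dm'_++\int W_-\,dm'_-\Big).$$

Define

$$t(s):=\sum_{j\ne i}G_{ij}\,\psi(\theta_j^\top z'+G_{ij}s),\qquad\Delta:=\tfrac12\big(t(1)-t(-1)\big).$$

By feasibility and $G_{ii}=1$, we have $W_\pm(1)\ge t(1)-1$ and $W_\pm(-1)\ge-t(-1)-1$. The average of $m'_+$ and $m'_-$ is uniform on $\{-1,1\}$. Since $p_i\ge0$ also outside $\mathcal E$, it follows that

$$\mathbb E\,p_i(x)\ge(1-\varepsilon)^2\,\mathbb E[\mathbf 1_{\mathcal E}\Delta]-1. \tag{8}$$

**Step 4: Estimating $\Delta$.** Let $j\ne i$. Given $\zeta$, the variable $\theta_j^\top z'$ is normal with mean $u_j:=r_j-G_{ij}r_i$ and variance $\lambda_j:=(1+\varepsilon)(1-G_{ij}^2)\in[1,1+\varepsilon]$.

Put $\Psi_j(u):=\mathbb E\,\psi(u+\sqrt{\lambda_j}\,g)$. Differentiating the normal density and using $|\psi|\le1$ gives $|\Psi_j''|\le2$. It also gives $\Psi_j'(0)\ge\alpha-O(\varepsilon)$, because the derivatives of the densities of $N(0,\lambda_j)$ and $N(0,1)$ differ by $O(\varepsilon)$ in $L^1$. By the mean value theorem and $|G_{ij}|\le\varepsilon$,

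$$\mathbb E[\Delta\mid\zeta]=\sum_{j\ne i}G_{ij}\,\frac{\Psi_j(u_j+G_{ij})-\Psi_j(u_j-G_{ij})}2\ge\sum_{j\ne i}G_{ij}^2\big(\beta-O(\varepsilon)-2|u_j|\big).$$

The event $\mathcal E$ depends only on $\zeta$, and (4) gives $\mathbb E|u_j|\le2\varepsilon^2$. So, (8) implies

$$\mathbb E\,p_i(x)\ge(\beta-O(\varepsilon))\sum_{j=1}^nG_{ij}^2-2.$$

**Step 5: Summation.** The matrix $G$ has trace $n$ and rank at most $k$, so $\sum_{i,j}G_{ij}^2\ge n^2/k=nL$. Since $2/L=O(\varepsilon)$, the cost of $p$ is at least $(\beta-O(\varepsilon))nL$. Lemma 3 now gives

$$v_d(G)/v(G)\ge1/\beta-O(\varepsilon).$$

For general $n$, take $k=\lfloor n/L\rfloor$ and pad $G$ with zeros. We required that $k$ be large in terms of $\varepsilon$ and that $d\omega M/\sqrt k\le\sigma_0$. Both conditions follow from $1\le d\le\delta\sqrt n$ for sufficiently small $\delta=\delta(\varepsilon)$. □

### 4.3. Degrees Above the Threshold

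For larger degrees, we need a parametrization that oscillates more slowly. We obtain it from blocks of $b$ signs whose sum fluctuates by $O(1)$ but whose mean responds to a parameter at a rate of order $b$. The next lemma is a real-variable version of an idea from quantum interferometry (Yurke et al. 1986).

**LEMMA 4.** *For every odd $b$, there are probability distributions $P_\varphi$ on $\{-1,1\}^b$, indexed by $\varphi\in\mathbb R$, with the following properties.*

*(i) For each index set $S$, the expectation of $\prod_{j\in S}x_j$ is a trigonometric sum in $\varphi$ of type $|S|$ with integer frequencies.*

*(ii) The sum $s=e^\top x$ satisfies $\mathbb E\,s=\frac{b+1}2\sin\varphi$ and $\mathbb E\,s^2\le(1+b|\varphi|)^2$.*

*Proof.* Consider the Euclidean space of real functions on $\{-1,1\}^b$. Let $Z_j$ be multiplication by $x_j$, and let $X_j$ flip the $j$-th argument. These operators are symmetric and orthogonal. They satisfy $X_jZ_j=-Z_jX_j$, and operators with different indices commute. Hence

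$$U:=\prod_j\big(\cos(\varphi/2)\,I+\sin(\varphi/2)\,Z_jX_j\big)$$

is orthogonal, and $U^\top Z_jU=Z_j\cos\varphi+X_j\sin\varphi$.

Let $h$ be the normalized indicator of $\{x:|e^\top x|=1\}$, and set $P_\varphi(x):=(Uh)(x)^2$. Then

$$\mathbb E\prod_{j\in S}x_j=h^\top\prod_{j\in S}(Z_j\cos\varphi+X_j\sin\varphi)\,h,$$

which proves (i).

Put $Z:=\sum_jZ_j$ and $X:=\sum_jX_j$. By symmetry, $h^\top Zh=0$. Each point in the support of $h$ has $(b+1)/2$ neighbors in that support, so $h^\top Xh=(b+1)/2$. This gives the mean. Finally, $\|Zh\|=1$ and $\|Xh\|\le b$, so

$$\mathbb E\,s^2=\|(Z\cos\varphi+X\sin\varphi)h\|^2\le(1+b|\varphi|)^2.\qquad\square$$

**THEOREM 3.** *There is an absolute constant $c>0$ such that*

$$\rho(n,d)\ge1+cn^2/d^4\qquad\text{whenever }\sqrt n\le d\le cn.$$

*Proof.* Let $L\ge2$ be an absolute integer constant, to be fixed in Step 3. Let $b\ge3$ be odd, let $k$ be a power of two, and let $H$ be an orthogonal $k\times k$ matrix with entries $\pm1/\sqrt k$.

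**Step 1: The instance.** The variables are a scalar $x_0$, a vector $x$ consisting of $k$ blocks of length $b$, and scalars $y_{il}$ for $i\le k$ and $l\le L$. Let $s\in\mathbb R^k$ contain the block sums of $x$, and put $t:=H^\top s$. Define the quadratic forms

$$f_0:=-\|s\|^2+\sum_{i=1}^k\sum_{l=1}^L(x_0+y_{il})(t_i-lx_0),$$

$$f:=f_0+(L+1)b\|x\|^2+\|y\|^2+2kL^3x_0^2.$$

Each product in $f_0$ is at least $-(x_0^2+y_{il}^2+t_i^2+l^2x_0^2)$, and $\|t\|^2=\|s\|^2\le b\|x\|^2$. So, the matrix $G$ of $f$ is positive semi-definite.

On the vertices of the box, $f=f_0+N$, where $N:=k\big((L+1)b^2+L+2L^3\big)$. The convex function $f$ attains its maximum at a vertex, and by symmetry we may take $x_0=1$. There,

$$f_0\le\sum_i\Big(-t_i^2+2\sum_{l\ge1}\max\{t_i-l,0\}\Big)\le0.$$

Therefore, $v(G)\le N$.

Let $p$ be a feasible rule of degree at most $d$. Fix $x_0=1$ and $y=-e$, and let $x$ be a vertex. The entry of $G(x_0,x,y)$ belonging to $y_{il}$ is then $(t_i-l-2)/2$. If $p_{il}$ is the corresponding component of $p$, feasibility gives

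$$R_{il}(x):=p_{il}(1,x,-e)+\tfrac12(t_i-l-2)\ge\max\{t_i-l-2,\,0\}. \tag{9}$$

Every other component of $p$ is at least the product of its variable with the corresponding entry of $G(x_0,x,y)$. Over all variables, these products sum to $f=N-\|s\|^2$. Thus,

$$e^\top p(1,x,-e)\ge N-\|s\|^2+\sum_{i,l}R_{il}(x). \tag{10}$$

**Step 2: The scenarios.** Draw $a_1,\dots,a_k$ independently from $\nu$. Given $a$, draw the blocks of $x$ independently, the $j$-th from $P_{\varphi_j}$ with $\varphi_j:=(Ha)_j/b$. By Lemma 4(ii),

$$\mathbb E\|s\|^2\le2k+2\,\mathbb E\|a\|^2\le8k. \tag{11}$$

Let $W_{il}(u):=\mathbb E[R_{il}(x)\mid a_i=u]\ge0$. On the vertices, $R_{il}$ is a combination of multilinear monomials of degree at most $d$. By Lemma 4(i), $W_{il}$ is a trigonometric sum of type $\sigma:=d/(b\sqrt k)$. Averaging over the other entries of $a$ preserves this property, since all frequencies are integer multiples of $1/(b\sqrt k)$.

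Put $\zeta_j:=\sum_{m\ne i}H_{jm}a_m$. This variable is symmetric with variance less than three, so $\mathbb E\sin(\zeta_j/b)=0$ and $\mathbb E\cos(\zeta_j/b)\ge5/6$. Also, $\sin r\ge5r/6$ on $[0,1]$. For $0\le u\le b\sqrt k$, we therefore have

$$\mathbb E[t_i\mid a_i=u]=\frac{b+1}2\sum_jH_{ji}\sin\Big(\frac{H_{ji}u}b\Big)\,\mathbb E\cos\Big(\frac{\zeta_j}b\Big)\ge\frac u3.$$

Set $u_l:=6(l+2)$. If $u_L\le b\sqrt k$, then (9) gives

$$W_{il}(u_l)\ge u_l/6. \tag{12}$$

**Step 3: A harmonic sum.** Choose $\sigma_0>0$, depending only on $L$, such that $\sigma_0u_L\le1$ and $C_0\sqrt{\sigma_0}(1+u_L)^7\le1$. Assume that $\sigma\le\sigma_0$. Since $d\ge1$, this also ensures $u_L\le b\sqrt k$.

Let $J_{il}:=\int W_{il}\,d\nu=\mathbb E\,R_{il}(x)$. By Lemma 2, some quadratic polynomial $T$ satisfies $|W_{il}-T|\le J_{il}$ on $[-1,u_L]$. The density of $\nu$ exceeds $1/10$ on $[-1,1]$, so $\int_{-1}^1|T|\le12J_{il}$. All norms on the space of quadratic polynomials are equivalent, so the coefficients of $T$ are $O(J_{il})$. Hence $W_{il}(u_l)=O(u_l^2J_{il})$.

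Together with (12), this gives $J_{il}\ge c_0/(l+2)$, where $c_0>0$ is absolute and does not depend on $L$. Fix $L$ so that $\sum_{l=1}^Lc_0/(l+2)\ge9$. Taking expectations in (10) and using (11), we see that $p$ costs at least $N+k$. Consequently,

$$v_d(G)/v(G)\ge1+k/N=1+\Omega(b^{-2}).$$

**Step 4: The parameters.** Put $C_1:=\max\{L+1,4/\sigma_0^2\}$, and let $b$ be the smallest odd integer with $b\ge C_1d^2/n$. Since $d\ge\sqrt n$, we have $L+1\le b=O(d^2/n)$. If $d\le cn$ with $c$ small enough, then $2b\le n$.

Let $k$ be the largest power of two with $2bk\le n$. The instance has $k(b+L)+1\le n$ variables. Moreover, $b\sqrt k\ge\sqrt{bn}/2\ge d/\sigma_0$, as Step 3 requires. Padding with zeros and decreasing $c$ if necessary completes the proof. □

Combining the results gives the threshold.

**COROLLARY 1.** *Let $d_n\ge2$ be a sequence of degrees. As $n\to\infty$,*

$$\rho(n,d_n)\to\sqrt{\pi/2}\iff\frac{d_n}{\sqrt n}\to0,\qquad\quad\rho(n,d_n)\to1\iff\frac{d_n}{\sqrt n}\to\infty.$$

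*The smallest degree that makes (ARO-QO) exact for every instance of (QO) is of order $n$.*

*Proof.* Theorems 1 and 2 give both implications from right to left.

For the converses, we use monotonicity in $d$. If $d_n\ge\delta\sqrt n$ along a subsequence for some $\delta>0$, Proposition 1 keeps the ratio away from $\sqrt{\pi/2}$. If $d_n\le K\sqrt n$ along a subsequence for some $K\ge1$, Theorem 3 at degree $\lceil K\sqrt n\rceil$ keeps it away from one.

The last claim follows from Theorem 3 and $v_n=v$. □

## 5. Conclusions

For concave quadratic forms over a box, we have determined the degree at which polynomial rules in the linear ARO reformulation begin to outperform quadratic rules in the worst case. All degrees from $2$ to $o(\sqrt n)$ have the same asymptotic ratio $\sqrt{\pi/2}$. A vanishing relative error requires $d/\sqrt n\to\infty$, and exactness requires linear degree. These limits come from the rules themselves, so no better method for solving their robust counterparts can remove them. It remains open where the relative error lies between the orders $n^2/d^4$ and $n/d^2$ above the threshold.

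## Appendix

### A. Proof of Proposition 1

We first improve the parabola $(1+u^2)/2$ as a majorant of $|u|$. Put $R:=6\sqrt n$ and $m:=\lfloor d/2\rfloor$, so that $2\le m\le R$. For $u=R\sin\varphi$ with $|\varphi|\le\pi/2$, define

$$F(u):=1-\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2=\frac2{m^2}\sum_{j,l=1}^m\sin^2((j-l)\varphi).$$

This is a polynomial in $u$ of degree $2m-2$, and it is divisible by $u^2$. For an absolute constant $c_1\in(0,1]$,

$$c_1\min\{1,m^2u^2/R^2\}\le F(u)\le\min\{1,2m^2u^2/R^2\}. \tag{13}$$

The upper bound follows from $|\sin j\varphi|\le|j|\,|\sin\varphi|$. For the lower bound, if $m|\sin\varphi|\ge3/2$, then $F(u)\ge5/9$. Otherwise, $m|\varphi|\le3\pi/4$, so each summand is $\Omega((j-l)^2\sin^2\varphi)$.

Let $\kappa:=c_1m^2/(8R^2)$. Then $\kappa\le1/2$ and $\kappa=\Omega(d^2/n)$. By (13), the function $\lambda(u):=(1+|u|)^2F(u)/(8u^2)$ takes values in $[\kappa,1]$ on $[-R,R]$. The polynomial

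$$P(u):=\frac{1+u^2}2-\frac{(u^2-1)^2F(u)}{16u^2}=|u|+(1-\lambda(u))\frac{(|u|-1)^2}2$$

has degree at most $d$ and satisfies

$$|u|\le P(u)\le(1-\kappa)\frac{1+u^2}2+\kappa|u|,\qquad|u|\le R.$$

Take $v$, $t$, $a_i$, and $q_i$ from the proof of Theorem 1. We distinguish two cases.

* If $a_i\ge v/(20n)$, then (3) gives $|t_i|/a_i\le R$. Set $p_i:=a_iP(t_i/a_i)$. Then $|t_i|\le p_i\le(1-\kappa)q_i+\kappa|t_i|$.
* If $a_i<v/(20n)$, set $p_i:=\frac12\big(a_i/(1-\kappa)+(1-\kappa)t_i^2/a_i\big)$. Then $|t_i|\le p_i\le(1-\kappa)q_i+2\kappa a_i$.

The resulting rule is feasible. By (2) and (3), its cost is at most

$$(1-\kappa)\sqrt{\pi/2}\;v+\kappa v+\kappa v/10.$$

Since $\sqrt{\pi/2}>1.1$, the proposition follows. □
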